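# Minimax Regret of Contextual Online Preference Learning on Sparse Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lee, Fang and Lu (2025) study online selection among $n$ items under a contextual Bradley–Terry–Luce model. In each of $T$ rounds, one edge of an Erdős–Rényi graph $\mathcal G_{n,p}$ is compared $M$ times. Under a margin condition and a covariate diversity condition, they obtain an average regret bound with leading term $\sqrt{n\log T/(pMT)}$. We show that the diversity condition forces $n$ to be bounded, and we determine the best rate attainable without it. For fixed context dimension $d\ge3$, average degree $C\log n\le np\le c\sqrt n$ and horizon $T\ge Mn^{10}$, the minimax regret is $(np)^{-2/d}/(p\sqrt{MT})$ up to logarithmic factors. Their bound can thus be improved by a factor $(np)^{1/2+2/d}$ under their remaining assumptions, and no further. Without the margin condition, the minimax rate is $\{p(np)^{3/d}MT\}^{-1/3}$. The lower bounds hold even when the item parameters are fixed before the graph is drawn.

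## 1 Introduction

A system that routes prompts among many language models must learn from preference judgments which model suits which prompt, and often only some pairs of models can be compared. Lu et al. (2025) formalize this task with a contextual Bradley–Terry–Luce (BTL) model. Item $i$ has an unknown attribute $\theta_i^*\in\mathbb R^d$, and under context $X_t$,

$$\mathbb P(j\text{ is preferred over }i)=\mu\big(X_t^\top(\theta_j^*-\theta_i^*)\big),\qquad \mu(a)=\frac1{1+e^{-a}}.\tag{1}$$

The learner chooses a major item $i_t$ and compares it with a neighbor $j_t$ in a random graph. Only the major item enters the average regret

$$R(T)=\frac1T\sum_{t=1}^T r_t,\qquad r_t=\max_i X_t^\top\theta_i^*-X_t^\top\theta_{i_t}^*.\tag{2}$$

The regret bound of Lu et al. has leading term $\sqrt{n\log T/(pMT)}$. It rests on a diversity condition that requires every item to be optimal on a well-conditioned set of contexts. This excludes any dominated item, and we show below that it also excludes large $n$. We therefore ask how the optimal regret depends on the comparison graph once this condition is removed.

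The answer depends on how information passes between contexts. Comparing an optimal item with its neighbors costs nothing, but it reveals only one projection of each attribute difference. When items that are optimal under different contexts share a neighbor, their projections can be combined. Any $d+1$ projections satisfy a linear relation, and fewer may satisfy one approximately. The frequency of such relations in the graph determines the minimax rate, which is why $d$ appears in the exponent of the degree.

### 1.1 Major Contributions

- **A limit on covariate diversity.** A diversity constant $\chi$ permits at most $C_d\chi^{(d-1)/2}$ items. Results for a growing number of items must therefore do without a fixed diversity constant.

- **Lower bounds with dimension-dependent exponents.** Under the other three assumptions of Lu et al., every policy has worst-case regret of order at least $(np)^{-2/d}/(p\sqrt{MT})$. Without the margin condition, the bound is $\{p(np)^{3/d}MT\}^{-1/3}$.

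- **A policy that attains both bounds.** We give a two-stage method that matches the lower bounds in $n$, $p$, $M$ and $T$, up to logarithmic factors. Its analysis uses two linear-algebraic properties of random graphs that hold simultaneously for all assignments of contexts to items.

### 1.2 Related Research

The closest work is Lu et al. (2025), which proves no lower bound. Di Castro et al. (2011) study bandits that observe differences along the edges of a graph, including an extension with item-specific linear scores. They prove sample complexity bounds that are linear in $n$ up to logarithms, and they pose regret minimization as a problem. We borrow their use of one design matrix per edge and of estimation along paths. Contextual dueling bandits such as those of Bengs et al. (2022) allow every pair to be compared. With observed rewards, margin and diversity together give logarithmic cumulative regret (Goldenshluger and Zeevi, 2013; Bastani et al., 2021).

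Cumulative regret of order $T^{2/3}$ is familiar when information requires suboptimal actions. It arises in linear partial monitoring, which includes a graph-structured dueling model (Kirschner et al., 2023). It also arises with weakly observable feedback graphs, where the coefficient involves a domination number (Alon et al., 2015). Wen et al. (2024) show that the number of tabular contexts can change the relevant parameter of a feedback graph. Our contribution concerns the sharp dependence on the graph for linear contexts of fixed dimension. To our knowledge, neither the lower nor the upper bounds with exponents $2/d$ and $3/d$ have appeared before.

Several of our tools come from elsewhere. The scale $n/(np)^{1+1/d}$ occurs for $d$-limited packings, the vertex sets that meet each closed neighborhood at most $d$ times (Gallant et al., 2010). Lemma B.1 adds a geometric constraint to the deletion argument that Gagarin and Zverovich (2013) use to construct them. We also use Assouad's method (Tsybakov, 2009), the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008), levels in the style of cover trees (Beygelzimer et al., 2006), and standard confidence sets (Filippi et al., 2010; Abbasi-Yadkori et al., 2011). Property (G4) below is in the spirit of linearity testing (Blum et al., 1993).

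**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=(x^\top Vx)^{1/2}$ and $[n]=\{1,\dots,n\}$. For $u\in(\mathbb R^d)^n$, let $\|u\|_{\max}=\max_i\|u_i\|$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d$ and the constants in Assumptions 4.1–4.3. The notation $\tilde O(\cdot)$ also hides a power of $\log T$ that depends only on $d$.

**Paper Organization.** Section 2 specifies the model, and Section 3 describes the method. Section 4 states the results, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Contextual Bradley–Terry–Luce Model

The graph $\mathcal G=([n],\mathcal E)$ is drawn once from $\mathcal G_{n,p}$ and shown to the learner. Let $N(i)$ be the set of neighbors of $i$, and let $D$ be the diameter. The contexts are i.i.d. with an unknown law $\nu$, and $X_t$ is independent of the graph and the history $\mathcal H_{t-1}$.

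After seeing $X_t$, a possibly randomized policy chooses $i_t$ and $j_t\in N(i_t)$. It then observes $M$ conditionally independent outcomes from (1). We write $i_t^*$ for an optimal item under $X_t$. Adding a common vector to all attributes changes neither (1) nor (2).

Throughout, $d\ge3$ is fixed and

$$n\ge n_0,\qquad C_0\log n\le np\le c_0\sqrt n,\qquad T\ge Mn^{10},\tag{3}$$

where $n_0,C_0$ are sufficiently large and $c_0$ is sufficiently small, depending only on $d$. Two scales govern the problem:

$$\delta=(np)^{-1/d},\qquad k_*=\delta/p.\tag{4}$$

Under (3), they satisfy $1\le (np^2)^{-1}=k_*\delta^{d-1}\le k_*\delta^2\le k_*\le n$.

## 3 Two-Stage Anchored Ranking Bandit Method

The method usually selects an item that could be optimal, and it occasionally pays for more accurate information. We normalize $\theta_1^*=0$ and assume that a bound $B$ on attribute differences is known.

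For an edge $\{i,j\}$ with $i<j$, let $\mathcal T_{t,ij}$ be the set of rounds up to $t$ in which it was compared. Let $y_\ell^{(m)}=1$ if $j$ won the $m$-th comparison of round $\ell$, and let it be zero otherwise. Define

$$V_{t,ij}=V_{t,ji}=I_d+M\sum_{\ell\in\mathcal T_{t,ij}}X_\ell X_\ell^\top,\qquad S_{t,ij}(v)=\sum_{\ell\in\mathcal T_{t,ij}}\sum_{m=1}^M\{y_\ell^{(m)}-\mu(X_\ell^\top v)\}X_\ell .$$

Put $b^2=d\log(1+MT)+\log(n^2T)$ and $\beta=2B+2b/\mu'(B)$. Starting from $\Theta_0=\{\theta:\theta_1=0,\ \max_{i,j}\|\theta_i-\theta_j\|\le B\}$, set

$$\Theta_t=\big\{\theta\in\Theta_{t-1}:\|S_{t,ij}(\theta_j-\theta_i)\|_{V_{t,ij}^{-1}}\le b\text{ for all edges}\big\},\qquad U_t=\{\theta-\theta':\theta,\theta'\in\Theta_t\}.$$

The *local width* and the *global width* of item $i$ at $x$ are

$$f_t(x,i)=\beta\max_{j\in N(i)}\|x\|_{V_{t,ij}^{-1}},\qquad W_t(x,i)=\sup_{u\in U_t}|x^\top u_i|.$$

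The first measures uncertainty relative to the neighbors of $i$, and the second measures it relative to item 1. Both are nonincreasing in $t$.

The subroutine **Calibrate**$(j,a)$ takes a shortest path from item 1 to item $j$. In the following rounds, it compares each edge of this path until the smallest eigenvalue of that edge's matrix $V$ is at least $(\beta D/a)^2$. This determines $\theta_j^*$ to accuracy $a$.

**Algorithm 1 (Anchored Ranking Bandit).**

*Input:* an accuracy $\epsilon>0$. Set $H=\lceil\log_2n\rceil$ and $A=2+2d(3H+2)$. For each $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$, keep an initially empty list $\mathcal L_\eta$.

*Stage 1.* Run Calibrate$(j,n\epsilon)$ for every item $j$.

*Stage 2.* Call a round *regular* if no calibration occupies it. In each regular round $t$, do the following.

1. Let $\mathcal C_t$ be the set of items that are optimal at $X_t$ for some $\theta\in\Theta_{t-1}$. Choose $i_t\in\mathcal C_t$ and $j_t\in N(i_t)$ to maximize $\beta\|X_t\|_{V_{t-1,ij}^{-1}}$. Denote the maximum by $\omega_t$.
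2. If $X_t\ne0$, put $z=X_t/\|X_t\|$ and take the smallest list index $\eta\ge\omega_t/\|X_t\|$. If some $i\in\mathcal C_t$ has $W_{t-1}(z,i)>A\eta$, append one such pair $(z,i)$ to $\mathcal L_\eta$ and call it an *anchor*.
3. If an anchor was created, assign it a *level* as follows. An earlier anchor $(z',i')\in\mathcal L_\eta$ of level $h'$ is *eligible* if $N(i)\cap N(i')\neq\emptyset$ and $\|z-z'\|\le2^{-h'}$.
   - If none is eligible, assign level $0$ and run Calibrate$(i,\eta)$.
   - Otherwise, take an eligible anchor with the largest $h'$ and any $j\in N(i)\cap N(i')$. Assign level $h'+1$ and run Calibrate$(j,2^{h'}\eta)$.

Ties are broken by a fixed rule. If a confidence set becomes empty, the method plays arbitrarily from then on. It stops after round $T$.

The saving comes from step 3. Transferring a score between two nearby contexts needs only a rough estimate of a common neighbor, so an anchor of level $h$ costs about $4^{-h}$ times as much as one of level zero.

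## 4 Theoretical Results

Section 4.1 states the assumptions and explains why diversity is omitted. Section 4.2 gives the lower bounds, and Section 4.3 gives the matching regret bounds.

### 4.1 Assumptions and Covariate Diversity

**Assumption 4.1.** $\|X\|\le1$ and $\lambda_{\min}(\mathbb E XX^\top)\ge\lambda_0>0$.

**Assumption 4.2.** $\max_{i,j}\|\theta_i^*-\theta_j^*\|\le B$.

**Assumption 4.3.** With $m_i(x)=|\max_{j\ne i}x^\top(\theta_j^*-\theta_i^*)|$, we have $\mathbb P(m_i(X)\le\eta)\le\kappa\eta$ for all $i\in[n]$ and $\eta>0$.

Up to the values of the constants, these are Assumptions 4.1, 4.3 and 4.4 of Lu et al. Let $\mathcal P_1$ be the class of instances $(\theta^*,\nu)$ that satisfy all three, and let $\mathcal P_0$ be the class that satisfies the first two. For the lower bounds we take $B\ge3$, $\kappa\ge4$ and $\lambda_0$ below a constant depending only on $d$.

The remaining assumption of Lu et al. is covariate diversity:

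$$\max_i\operatorname{tr}(\Sigma_i^*)\le\chi\min_i\lambda_{\min}(\Sigma_i^*),\qquad \Sigma_i^*=\mathbb E\big[XX^\top\mathbf 1(i\text{ is optimal at }X)\big].\tag{5}$$

**Proposition 4.4.** *If an instance in $\mathcal P_1$ satisfies (5), then $n\le C_d\,\chi^{(d-1)/2}$, where $C_d$ depends only on $d$.*

In particular, (5) cannot hold with fixed $\chi$ and $d$ as $n\to\infty$.

### 4.2 Minimax Lower Bounds

Define the two rates

$$\varrho_1=\frac{k_*\delta}{\sqrt{MT}}=\frac{1}{p\,(np)^{2/d}\sqrt{MT}},\qquad \varrho_0=\Big(\frac{k_*\delta^2}{MT}\Big)^{1/3}=\Big(\frac1{p\,(np)^{3/d}MT}\Big)^{1/3},$$

and the corresponding accuracies $\epsilon_1=\{\delta^2/(MT)\}^{1/4}$ and $\epsilon_0=\varrho_0$. By (3), both accuracies satisfy

$$\epsilon\le n^{-5/2}M^{-1/2}.\tag{6}$$

**Theorem 4.5 (Lower bounds).** *Suppose that (3) holds, and let $l\in\{0,1\}$. There are a context law $\nu$ and a prior $\Pi$, neither depending on $\mathcal G$, such that $(\theta,\nu)\in\mathcal P_l$ for every $\theta$ in the support of $\Pi$ and the following holds. With probability at least $0.99$ over $\mathcal G$, every policy satisfies*

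$$\int\mathbb E_\theta[R(T)\mid\mathcal G]\,d\Pi(\theta)\gtrsim\varrho_l .$$

*The policy may know $\mathcal G$, $\nu$ and $\Pi$.*

*Proof Sketch.* We use about $k_*$ pairs of items, each nearly tied for best at its own context on the sphere. For most pairs, the order can be reversed by moving one item together with all its neighbors. The move is invisible in every comparison whose major item belongs to the best pair for the context. Such a move exists when the contexts that meet at each neighbor are linearly independent, and it has relative size at most $1/\delta$.

The learner can detect the reversal by selecting an item at a context at distance $\rho$ from that item's own context. This costs regret of order $\rho^2$ and yields information of order at most $M\epsilon^2\rho^2/\delta^2$. The ratio does not depend on $\rho$, so learning the orders costs $k_*\delta^2/(M\epsilon^2)$. Section B gives the full proof. ∎

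**Remark 4.6.** Since $\Pi$ does not depend on the graph, every policy has a fixed parameter at which its regret, averaged over $\mathcal G$, is $\gtrsim\varrho_l$. The theorem therefore also applies when the graph is generated after the items are fixed, as in the algorithm of Lu et al.

### 4.3 Regret Analysis

**Theorem 4.7 (Upper bounds).** *Suppose that (3) holds, and let $l\in\{0,1\}$. With probability $1-O(n^{-10})$ over $\mathcal G$, Algorithm 1 with $\epsilon=\epsilon_l$ satisfies*

$$\sup_{(\theta^*,\nu)\in\mathcal P_l}\mathbb E[R(T)\mid\mathcal G]=\tilde O(\varrho_l).$$

*Proof Sketch.* Each list has $\tilde O(k_*)$ anchors. In a longer list, some anchor would have a neighbor at which earlier anchors already span its context. A packing argument bounds the number of anchors of level $h$ by $\tilde O(k_*(2^h\delta)^{d-1})$. Together, these bounds give a total calibration cost of $\tilde O(k_*\delta^2/(M\epsilon^2))$, which yields the rate $\varrho_0$.

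For $\varrho_1$, summing the margin condition over all items would give a loss of order $n\epsilon^2$ per round, which is too large. We show that comparisons with near-optimal major items resolve near-ties to a much finer accuracy, except for ties that involve a predictable set of $\tilde O(k_*)$ items. The loss per round is then $\tilde O(k_*\epsilon^2)$. Section C gives the full proof. ∎

**Corollary 4.8.** *Under (3), for each $l\in\{0,1\}$ and with probability at least $0.99-O(n^{-10})$ over $\mathcal G$,*

$$\varrho_l\lesssim\inf_{\rm policies}\ \sup_{(\theta^*,\nu)\in\mathcal P_l}\mathbb E[R(T)\mid\mathcal G]\le\tilde O(\varrho_l).$$

**Remark 4.9.** The ratio of $\sqrt{n/(pMT)}$ to $\varrho_1$ is $(np)^{1/2+2/d}$. This exceeds the hidden logarithms whenever $np$ and $T$ are fixed positive powers of $n$. For example, if $d=6$ and $np=n^{1/3}$, the coefficient of $(MT)^{-1/2}$ falls from $n^{5/6}$ to $n^{5/9}$. Our bounds concern expected regret, whereas that of Lu et al. holds with high probability. We do not claim that $\varrho_1$ is a lower bound for the smaller class satisfying (5).

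**Remark 4.10.** The coefficient $k_*\delta^2$ in $\varrho_0$ equals $1/(np^2)$ at $d=3$ and tends to $1/p$ as $d$ grows. Up to logarithms, these are the packing number and the domination number of $\mathcal G_{n,p}$. For every fixed $d\ge4$ and $np=n^a$ with $0<a<1/2$, the coefficient differs polynomially from both.

## 5 Conclusion

We have determined the minimax regret of contextual BTL learning on sparse random comparison graphs up to logarithmic factors, with and without a margin condition. The number of decisions that can remain unresolved is about $n/(np)^{1+1/d}$, and approximate linear relations reduce the cost of each by a factor $(np)^{2/d}$.

Several questions remain. Our theorems do not cover $d\le2$, growing $d$, short horizons, or degrees above $c_0\sqrt n$. The hard context law has atoms, as the assumptions allow, and a smooth density could change the exponents. Finally, Algorithm 1 optimizes over nonconvex confidence sets, and we make no claim about its running time.

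---

# Supplementary Material

## A Proof of Proposition 4.4

Let $\mathcal K_i$ be the open convex cone on which $i$ is the unique optimal item. Ties have probability zero by Assumption 4.3. By Assumption 4.1 and (5), each $\Sigma_i^*$ is positive definite.

Reweight $\nu$ by $\|x\|^2\mathbf 1(x\in\mathcal K_i)/\operatorname{tr}\Sigma_i^*$, and let $Z_1,\dots,Z_d$ be independent copies of $X/\|X\|$ under this law. The matrix $\mathbb EZ_1Z_1^\top=\Sigma_i^*/\operatorname{tr}\Sigma_i^*$ has largest eigenvalue at least $1/d$ and smallest eigenvalue at least $1/\chi$. Expanding the determinant gives

$$\mathbb E\det(Z_1,\dots,Z_d)^2=d!\det(\mathbb EZ_1Z_1^\top)\ge\chi^{-(d-1)}.$$

Hence $\mathcal K_i\cup\{0\}$ contains a simplex of volume at least $\chi^{-(d-1)/2}/d!$ inside the unit ball. These $n$ simplices meet only at the origin, which proves the claim. ∎

## B Proof of Theorem 4.5

### B.1 Construction of the Prior

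Let $K=\lfloor c_1k_*\rfloor$, where $c_1$ is a small constant fixed in Lemma B.1, and take $c_0^2\le c_1/2$. Then $K\ge c_1k_*/2\ge\delta^{1-d}$.

Let $\mathbb S_+$ be the set of unit vectors with first coordinate at least $0.9$, and let $\mathbb S_-=-\mathbb S_+$. A volume argument gives points $z_1,\dots,z_K\in\mathbb S_+$ with pairwise distances at least $\rho=c_2K^{-1/(d-1)}$, where $c_2\le1$ depends only on $d$. Put $\epsilon=\epsilon_l$. Since $d\geq3$, we have $\rho^2\ge c_2^2/n$. Using (6), for large $n$,

$$\rho\le\delta,\qquad K\epsilon\le\rho^2/4.\tag{7}$$

Set $w=\epsilon$ if $l=1$ and $w=1/(2K)$ if $l=0$. The law $\nu$ puts mass $w$ on each $z_s$ and spreads the remaining mass, which is at least $1/2$, uniformly over $\mathbb S_-$. Assumption 4.1 therefore holds.

For $s\in[K]$, items $s$ and $s'=K+s$ form *pair $s$*. Items $2K+1,\dots,n-1$ are *fillers*. Let $Q$ be the cube of all arrays $\xi=(\xi_j)_{j\text{ filler}}$, with $\xi_j\in\mathbb R^d$, whose coordinates are at most $1/(4\sqrt d)$ in absolute value. For $\sigma\in\{\pm1\}^K$ and $\xi\in Q$, define $\theta(\sigma,\xi)$ by

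$$\theta_s=(1+\epsilon\sigma_s)z_s,\qquad\theta_{s'}=z_s,\qquad\theta_j=\xi_j\ \ (j\text{ a filler}),\qquad\theta_n=-e_1 .$$

The prior $\Pi$ draws $\sigma$ and $\xi$ uniformly and independently. Assumption 4.2 holds with $B=3$.

Write $g(x,i)=\max_jx^\top\theta_j-x^\top\theta_i$. By (7) and the identity $z_r^\top z_s=1-\|z_r-z_s\|^2/2$, every $\theta(\sigma,\xi)$ has the following gaps.

- On $\mathbb S_-$, item $n$ is optimal and all other gaps are at least $1/2$.
- At $z_r$, the optimal item is $r$ if $\sigma_r=1$ and $r'$ otherwise. Its partner has gap $\epsilon$.
- At $z_r$, the items of any pair $s\ne r$ have gaps at least $\|z_r-z_s\|^2/4\ge\epsilon$. The fillers and item $n$ have gaps at least $1/2$.

When $l=1$, it follows for each item $i$ that

$$\mathbb P(m_i(X)\le\eta)\le\epsilon\mathbf 1(\eta\ge\epsilon)+K\epsilon\mathbf 1(\eta\ge\rho^2/4)+\mathbf 1(\eta\ge1/2)\le4\eta.$$

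Thus all these instances belong to $\mathcal P_l$.

### B.2 Proof of the Lower Bound

For a filler $j$, let $P_j=\{r\in[K]:j\in N(r)\cup N(r')\}$. Call $s\in[K]$ *good* if every $j\in N(s)$ satisfies both of the following:

(a) $j$ is a filler, and it is adjacent to neither $s'$ nor $n$;

(b) $|P_j|\le d$, and $z_s$ is at distance at least $\delta$ from $\operatorname{span}\{z_r:r\in P_j\setminus\{s\}\}$.

Let $\mathcal I$ be the set of good indices. The two lemmas in this subsection are proved in Section D.

**Lemma B.1.** *If $c_1$ and $c_0$ are small enough, then $|\mathcal I|\ge K/2$ with probability at least $0.99$.*

Fix such a graph. For $s\in\mathcal I$, define $v^{(s)}\in(\mathbb R^d)^n$ as follows. Put $v_s^{(s)}=z_s$. For $j\in N(s)$, let $\bar z$ be the component of $z_s$ orthogonal to the span in (b), and put $v_j^{(s)}=\bar z/\|\bar z\|^2$. All other components are zero. For $j\in N(s)$ we then have

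$$z_s^\top v_j^{(s)}=1,\qquad z_r^\top v_j^{(s)}=0\ \ (r\in P_j\setminus\{s\}),\qquad\|v_j^{(s)}\|\le1/\delta.\tag{8}$$

By (a) and (b), each item belongs to the support of at most $d$ of these arrays.

**Lemma B.2.** *For every $\theta(\sigma,\xi)$, every $x$ in the support of $\nu$, and every action $(i,j)$,*

$$\sum_{s\in\mathcal I}\big\{x^\top(v_i^{(s)}-v_j^{(s)})\big\}^2\le32d\,\delta^{-2}g(x,i).$$

We first absorb these graph-dependent perturbations into the prior. For each filler $j$, let $\zeta_j(\sigma)=\epsilon\sum_{s\in\mathcal I}\sigma_sv_j^{(s)}$. By (6), $\|\zeta_j(\sigma)\|\le d\epsilon/\delta=O(n^{-2})$. For large $n$, the cube $Q'=(1-\frac1{2nd})Q$ therefore satisfies $Q'+\zeta(\sigma)\subset Q$ for all $\sigma$. It also has at least half the volume of $Q$. Since regret is nonnegative,

$$\int\mathbb E_\theta R(T)\,d\Pi(\theta)\ge\frac12\,\mathbb E_{\xi\sim{\rm Unif}(Q')}\,\mathbb E_\sigma\,\mathbb E_{\theta(\sigma,\xi+\zeta(\sigma))}R(T).\tag{9}$$

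Fix $\xi\in Q'$. Let $\mathbb P_\sigma$ be the law of the interaction under $\theta(\sigma,\xi+\zeta(\sigma))$, and let $\bar R$ be the expected regret averaged over $\sigma$. Write $\sigma^s$ for $\sigma$ with its $s$-th sign reversed. For $s\in\mathcal I$, this reversal changes the parameter by $\pm2\epsilon v^{(s)}$.

Since $\mu'\le1/4$, the divergence between Bernoulli laws with means $\mu(a)$ and $\mu(a')$ is at most $(a-a')^2/8$. The chain rule and Lemma B.2 give

$$\frac1{|\mathcal I|}\sum_{s\in\mathcal I}\mathbb E_\sigma\,{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^s})\le\frac{16d\,MT\epsilon^2\bar R}{\delta^2|\mathcal I|}.\tag{10}$$

If the right side exceeds $1/2$, then $\bar R\gtrsim K\delta^2/(MT\epsilon^2)$.

Otherwise, the inequalities of Pinsker and Jensen show that ${\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma^s})$ is at most $1/2$ on average over $s\in\mathcal I$ and $\sigma$. Let $\phi_{t,s}$ be the probability that the policy selects $i_t=s$, given $\mathcal H_{t-1}$ and $X_t=z_s$. The conditional expected regret in round $t$ is at least

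$$w\epsilon\sum_{s\in\mathcal I}\big\{\mathbf 1(\sigma_s=1)(1-\phi_{t,s})+\mathbf 1(\sigma_s=-1)\phi_{t,s}\big\}.$$

Pairing $\sigma$ with $\sigma^s$ shows that the $s$-th summand has mean at least $\{1-\mathbb E_\sigma{\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma^s})\}/2$. Hence $\bar R\ge w\epsilon|\mathcal I|/4$.

In both cases,

$$\bar R\gtrsim\min\Big\{Kw\epsilon,\ \frac{K\delta^2}{MT\epsilon^2}\Big\}.$$

For our choices of $w$ and $\epsilon$, both terms are of order $\varrho_l$. Substituting into (9) proves the theorem. ∎

## C Proof of Theorem 4.7

### C.1 Analysis of the Comparison Graph and the Anchors

Put $L=\lfloor2d\log_2n\rfloor+1$. Let $k=\lceil k_*\log^2n\rceil$ if this number is at most $1/p$, and let $k=n+1$ otherwise. In the second case $2\delta\log^2n>1$, so $n=k_*\delta^{-d-1}\le k_*(2\log^2n)^{d+1}$. Thus $k=\tilde O(k_*)$ in both cases. The next three lemmas are proved in Section E.

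**Lemma C.1.** *With probability $1-O(n^{-10})$, the graph has the following properties.*

**(G1)** *All degrees lie in $[np/2,3np/2]$, and $D\lesssim\log n$.*

**(G2)** *Among any $k_0=\lceil C\log n/(np^2)\rceil$ distinct items, two have a common neighbor.*

**(G3)** *Let $(z_s,i_s)_{s\le Lk}$ be any sequence of unit vectors and items. There are an index $s$, a set $J\subset[s-1]$ with $|J|\le d$, and coefficients $|\alpha_r|\le2$ such that*

$$\Big\|z_s-\sum_{r\in J}\alpha_rz_r\Big\|\le\frac1n\qquad\text{and}\qquad\bigcap_{r\in J\cup\{s\}}N(i_r)\ne\emptyset .$$

**(G4)** *Let $\{i_s,i_s'\}_{s\le k}$ be any disjoint pairs of items, and let $\|x_s\|\le1$. There is an index $s$ such that, for all $u\in(\mathbb R^d)^n$,*

$$|x_s^\top(u_{i_s}-u_{i_s'})|\le C_1\sqrt{k\log n}\,\big\{\Phi(u)+n^{-2}\|u\|_{\max}\big\},$$

*where $\Phi(u)=\max\{|x_r^\top(u_i-u_j)|:r\le k,\ i\in\{i_r,i_r'\},\ j\in N(i)\}$.*

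For the rest of this section, fix a graph with these properties.

**Lemma C.2.** *We have $\mathbb P(\theta^*\in\Theta_T)\ge1-1/T$. Moreover:*

*(i) $|x^\top(u_i-u_j)|\le f_t(x,i)$ for all $x$, all $u\in U_t$ and all $j\in N(i)$.*

*(ii) Once Calibrate$(j,a)$ has finished, $\|u_j\|\le a$ for all $u\in U_t$.*

*(iii) Given the history at its start, Calibrate$(j,a)$ takes $\tilde O(1+1/(Ma^2))$ rounds in expectation.*

**Lemma C.3.** *Every list contains fewer than $Lk$ anchors. All levels are at most $H$, and each list has at most $Ck_02^{h(d-1)}$ anchors of level $h$.*

### C.2 Proof of the Regret Bound

**Calibrations and anchors.** Since $\omega_t\le\beta\|X_t\|$, only $O(\log T)$ lists are used. Let $N_h$ be the number of anchors of level $h$ in one list. We have $k_0=\tilde O(k_*\delta^{d-1})$, and $\min\{1,y^{d-1}\}\le y^2$ for $y\ge0$ because $d\ge3$. Lemma C.3 therefore gives

$$4^{-h}N_h\le\tilde O(k_*)\,4^{-h}\min\{1,(2^h\delta)^{d-1}\}\le\tilde O(k_*\delta^2).$$

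This bound is deterministic. An anchor of level $h$ calls Calibrate with $a\ge2^{h-1}\epsilon$. By Lemma C.2(iii), the expected number of rounds that calibrate or create an anchor, including Stage 1, is

$$\tilde O\Big(n+\frac1{nM\epsilon^2}+k_*+\frac{k_*\delta^2}{M\epsilon^2}\Big)=\tilde O\Big(\frac{k_*\delta^2}{M\epsilon^2}\Big),$$

where we used (6) and $k_*\delta^2\ge1$. Each such round has regret at most $B$. The event $\theta^*\notin\Theta_T$ contributes at most $B$ to the expected cumulative regret.

**Rounds with large local width.** Call a regular round *ordinary* if it creates no anchor and $\theta^*\in\Theta_{t-1}$. In such a round, $i_t$ and $i_t^*$ both lie in $\mathcal C_t$. Choose $\theta\in\Theta_{t-1}$ under which $i_t$ is optimal, and put $u=\theta^*-\theta\in U_{t-1}$. If $X_t=0$, then $r_t=0$. Otherwise,

$$r_t\le X_t^\top(u_{i_t^*}-u_{i_t})\le2A\eta\|X_t\|\le4A\max\{\epsilon,\omega_t\}.\tag{11}$$

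Apply Lemma F.2(ii) on each edge to the vectors $\sqrt MX_t$. By (G1) and (3),

$$\sum_{t\text{ regular}}\min\{1,M\omega_t^2/\beta^2\}\le2d|\mathcal E|\log(1+MT)=\tilde O(n^{3/2}).\tag{12}$$

In particular, only $\tilde O(n^{3/2})$ regular rounds have $\omega_t>\beta/\sqrt M$. In an ordinary round with $\epsilon/\sqrt n<\omega_t\le\beta/\sqrt M$, (11) gives $r_t\le4An\omega_t^2/\epsilon$. By (12), these rounds contribute $\tilde O(n^{5/2}/(M\epsilon))$ in total. Both contributions are $\tilde O(1/(M\epsilon^2))$ by (6).

Let $\mathcal B_t$ be the event that round $t$ is ordinary and $\omega_t\le\epsilon/\sqrt n$. We have shown that

$$\mathbb ER(T)\le\tilde O\Big(\frac{k_*\delta^2}{MT\epsilon^2}\Big)+\frac1T\sum_{t=1}^T\mathbb E[r_t\mathbf 1_{\mathcal B_t}].\tag{13}$$

On $\mathcal B_t$ we have $r_t\le4A\epsilon$. Taking $\epsilon=\epsilon_0$ proves the theorem for $\mathcal P_0$.

**The margin condition.** Now assume Assumption 4.3, and put $\epsilon'=2C_1\epsilon\sqrt{k\log n/n}$. Before each round $t$ of Stage 2, form an auxiliary graph on $[n]$. Join $i$ and $i'$ if some $x$ with $\|x\|\le1$ satisfies

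$$\max\{f_{t-1}(x,i),f_{t-1}(x,i')\}\le\frac{\epsilon}{\sqrt n}\qquad\text{and}\qquad\sup_{u\in U_{t-1}}|x^\top(u_i-u_{i'})|>\epsilon'.$$

Suppose that this graph had a matching of size $k$, and apply (G4) to the matching and its witnesses $x$. By Lemma C.2 and Stage 1, every $u\in U_{t-1}$ has $\Phi(u)\le\epsilon/\sqrt n$ and $\|u\|_{\max}\le n\epsilon$. One of the $k$ suprema would then be at most $\epsilon'$, a contradiction.

The endpoints of a maximal matching therefore form a vertex cover $\mathcal Z_t$ with $|\mathcal Z_t|<2k$. We choose it as a function of $\mathcal H_{t-1}$, so it is independent of $X_t$. On $\mathcal B_t\cap\{r_t>0\}$ there are two cases.

- If $r_t\le\epsilon'$, then $m_{i_t}(X_t)=r_t\le\epsilon'$. By a union bound over all items, this has probability at most $n\kappa\epsilon'$.
- If $r_t>\epsilon'$, then (11) shows that $X_t$ witnesses an auxiliary edge between $i_t$ and $i_t^*$. Both items have $m_i(X_t)\le r_t\le4A\epsilon$, and one of them lies in $\mathcal Z_t$. This has probability at most $2k\kappa\cdot4A\epsilon$.

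Consequently,

$$\mathbb E[r_t\mathbf 1_{\mathcal B_t}]\le n\kappa(\epsilon')^2+2k\kappa(4A\epsilon)^2=\tilde O(k_*\epsilon^2).$$

With $\epsilon=\epsilon_1$, both terms of (13) are $\tilde O(k_*\delta/\sqrt{MT})$. ∎

## D Proof of Lemmas in Section B

### D.1 Proof of Lemma B.1

We first show that, for $1\le a\le d-1$, at most $CK\delta^{d-a}$ of the points $z_s$ lie within distance $\delta$ of a given subspace of dimension at most $a$. The spherical caps of radius $\rho/3$ around these points are disjoint, and each has surface measure at least $c/K$. By (7), they lie within distance $2\delta$ of the subspace, and that part of the sphere has measure at most $C\delta^{d-a}$. The constants here depend only on $d$.

For a given $s$, condition (a) fails with probability at most $2Kp+2np^2\le2c_1+2c_0^2$.

Suppose that (a) holds for every neighbor of $s$ but (b) fails. Then there are a filler $j\in N(s)$ and distinct $r_1,\dots,r_a\in P_j\setminus\{s\}$ such that either $a=d$, or $1\le a<d$ and $z_s$ is within $\delta$ of the span of $z_{r_1},\dots,z_{r_a}$. Summed over $s$, the expected number of such configurations is at most

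$$\sum_{a=1}^dn\cdot K^a\cdot CK\delta^{d-a}\cdot p(2p)^a\le CK\,np\,\delta^d\sum_{a=1}^d(2c_1)^a\le C'c_1K.$$

Here we used $Kp\le c_1\delta$ and $np\delta^d=1$. For small $c_1$ and $c_0$, the expected number of indices that are not good is at most $K/200$. Markov's inequality completes the proof. ∎

### D.2 Proof of Lemma B.2

Denote the left side by $F(x)$. At most $2d$ of its terms are nonzero, so (8) gives $F(y)\le8d\delta^{-2}\|y\|^2$ for every $y\in\mathbb R^d$. This settles all cases with $g(x,i)\ge1/2$. Two cases remain.

First, let $x\in\mathbb S_-$ and $i=n$. By (a), neither $n$ nor any of its neighbors lies in the support of any $v^{(s)}$. Hence $F(x)=0$.

Second, let $x=z_r$, and let $i$ belong to pair $a$. We claim that $z_a^\top(v_i^{(s)}-v_j^{(s)})=0$ for every $s\in\mathcal I$. If $i=s$, then $a=s$ and both inner products equal 1.

If $i\ne s$, then $v_i^{(s)}=0$ and $j\ne s$, because all neighbors of $s$ are fillers. So $v_j^{(s)}$ can be nonzero only if $j\in N(s)$. In that case (a) gives $i\ne s'$. Thus $a\in P_j\setminus\{s\}$, and (8) gives $z_a^\top v_j^{(s)}=0$.

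The claim yields

$$F(z_r)=F(z_r-z_a)\le8d\delta^{-2}\|z_r-z_a\|^2\le32d\delta^{-2}g(z_r,i).\qquad∎$$

## E Proof of Lemmas in Section C

### E.1 Proof of Lemma C.1

**(G1).** The degree bounds follow from Chernoff's inequality. A set $S$ with $|S|\le n/2$ has fewer than $|S|np/4$ outgoing edges with probability at most $e^{-|S|np/16}$. For large $C_0$, a union bound excludes this for all nonempty $S$ with probability $1-O(n^{-10})$. Each such $S$ then has at least $|S|/6$ outside neighbors. Balls therefore grow by a factor of at least $7/6$ until they contain more than $n/2$ vertices, so $D\lesssim\log n$.

**(G2).** For large $C_0$, we have $k_0\le1/p\le n/4$. Fix $k_0$ items. Each other vertex is independently adjacent to exactly two of them with probability at least $c(k_0p)^2$. The total failure probability is at most $n^{k_0}\exp(-cnk_0^2p^2/2)$. This is $O(n^{-10})$ when the constant in $k_0$ is large.

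**Preliminaries for (G3) and (G4).** If an item occurs $L$ times in a sequence, then (G3) follows by applying Lemma F.1 to its occurrences and taking any neighbor of that item. Otherwise, the sequence has a subsequence with $k$ distinct items. If $k=n+1$, this second case is impossible and (G4) is vacuous. We may therefore assume that $L\le k\le1/p\le n/4$. By (4),

$$n(kp)^{d+1}=k\cdot np\cdot(kp)^d\ge k\log^{2d}n.\tag{14}$$

Let $\tau=n^{-2}$, and fix a $\tau$-net of the unit ball with at most $(3/\tau)^d$ points. There are at most $e^{Ck\log n}$ ways to choose a sequence of up to $2k$ items and $k$ net points. We prove each property for a fixed choice and then take a union bound.

**(G3).** Fix distinct items $i_1,\dots,i_k$ and net points $z_1,\dots,z_k$. Call a $(d+1)$-subset of $[k]$ *dependent* if one of its vectors is within $2d\tau$ of a combination of its earlier vectors with coefficients in $[-2,2]$. By Lemma F.1, every $L$-subset of $[k]$ contains a dependent subset. Double counting gives at least $\binom k{d+1}/\binom L{d+1}$ dependent subsets.

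Consider a vertex outside $\{i_1,\dots,i_k\}$. With probability at least $c(kp)^{d+1}L^{-d-1}$, its neighbors among these items are indexed exactly by a dependent subset. These events are independent across vertices. By (14), none occurs with probability at most $\exp(-ck\log^{d-1}n)$. Since $d\ge3$, the union bound leaves a failure probability of $O(n^{-10})$.

Arbitrary unit vectors can be rounded to the net. The resulting approximation error is at most $(4d+1)\tau\le1/n$.

**(G4).** Fix the pairs and net points $x_1,\dots,x_k$, and let $I$ be the set of the $2k$ items. For each $(d+1)$-subset $S\subset[k]$, fix a linear relation

$$\sum_{s\in S}\alpha_{S,s}x_s=0,\qquad|\alpha_{S,s}|\le1,$$

in which the coefficient at some index $s(S)$ equals 1. A *transversal* $J$ of $S$ contains one item $J(s)$ from each pair $s\in S$. Associate with it the vector $\psi_J=\sum_{s\in S}\alpha_{S,s}e_{J(s)}\in\mathbb R^I$.

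Start with $\Lambda=\tau^2I_{2k}$ and examine the vertices outside $I$ one at a time. If the neighborhood of a vertex in $I$ is exactly a transversal $J$ with $\|\psi_J\|_{\Lambda^{-1}}>1$, add $\psi_J\psi_J^\top$ to $\Lambda$. Each addition at least doubles the determinant, which starts at $\tau^{4k}$ and never exceeds $\{1+(d+1)n\}^{2k}$. Hence there are at most $\bar m=Ck\log n$ additions.

Call $\Lambda$ *complete* if $\|e_{i_s}-e_{i_s'}\|_{\Lambda^{-1}}\le2$ for some $s$. Additions preserve completeness. Suppose that $\Lambda$ is not yet complete. For each $S$, take two transversals that differ only at $s(S)$. Their vectors differ by $\pm(e_{i_{s(S)}}-e_{i'_{s(S)}})$, so at least one of them has $\Lambda^{-1}$-norm greater than 1. The next vertex therefore causes an addition with conditional probability at least

$$q=\binom k{d+1}p^{d+1}(1-p)^{2k}\ge c(kp)^{d+1}.$$

By (14), $\bar m\le nq/4$ for large $n$. The probability that $\Lambda$ never becomes complete is thus at most

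$$\mathbb P\big({\rm Bin}(\lceil n/2\rceil,q)\le\bar m\big)\le e^{-nq/16}\le\exp(-ck\log^{2d}n).$$

The union bound again leaves a failure probability of $O(n^{-10})$.

Now let $\Lambda$ be complete at index $s$, and take any $u$. Define $a\in\mathbb R^I$ by $a_i=x_r^\top u_i$ for $i$ in pair $r$. If a vertex $j$ caused the addition of a transversal $J$ of $S$, the linear relation gives

$$|\psi_J^\top a|=\Big|\sum_{r\in S}\alpha_{S,r}\,x_r^\top(u_{J(r)}-u_j)\Big|\le(d+1)\Phi(u).$$

By the Cauchy–Schwarz inequality,

$$|x_s^\top(u_{i_s}-u_{i_s'})|\le2\|a\|_\Lambda\le2\tau\sqrt{2k}\,\|u\|_{\max}+2(d+1)\sqrt{\bar m}\,\Phi(u).$$

Rounding arbitrary vectors to the net changes the left side and $\Phi(u)$ by at most $2\tau\|u\|_{\max}$ each. This proves (G4). ∎

### E.2 Proof of Lemma C.2

Centered Bernoulli variables are $1/2$-sub-Gaussian. Apply Lemma F.2(i) on each edge with $\alpha=1/(n^2T)$, using the zero vector for comparisons made on other edges. A union bound gives the first claim.

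Let $v,v'$ be the differences across one edge for two members of $\Theta_t$. Write $\Delta=v-v'$, and let $V$ and $S$ be the matrix and the score function of that edge. Since $|X_\ell^\top v|,|X_\ell^\top v'|\le B$,

$$\mu'(B)\,\Delta^\top(V-I_d)\Delta\le\Delta^\top\{S(v')-S(v)\}\le2b\|\Delta\|_V.$$

Also $\|\Delta\|^2\le2B\|\Delta\|_V$. Hence $\|\Delta\|_V\le\beta$, which gives (i). After Calibrate$(j,a)$, we have $\|\Delta\|\le a/D$ on each edge of the path. Summing along the path from $u_1=0$ gives (ii).

For (iii), consider a block of $m_0$ fresh contexts. The matrix $\sum(XX^\top-\mathbb EXX^\top)$ has expected squared Frobenius norm at most $m_0$. For a large constant $m_0$, it follows that $\lambda_{\min}(\sum XX^\top)\ge m_0\lambda_0-2\sqrt{m_0}\ge1$ with probability at least $3/4$. Each edge of the path needs at most $\lceil\beta^2D^2/(Ma^2)\rceil$ such successful blocks. The path has at most $D\lesssim\log n$ edges, which proves (iii). ∎

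### E.3 Proof of Lemma C.3

Fix a list $\mathcal L_\eta$. An anchor $(z,i)$ created in round $t$ has local width at most $\eta$ from time $t-1$ onward. At time $t-1$, all earlier calibrations have finished, and every $u\in U_{t-1}$ has $\|u\|_{\max}\le n\epsilon\le n\eta$.

We show by induction along the list that each anchor has level $h\le H$ and that, once its calibration has finished,

$$W(z,i)\le(3h+1)\eta.\tag{15}$$

For level zero, this is Lemma C.2(ii). Otherwise, let $(z',i')$, $h'$ and $j$ be as in step 3 of the algorithm. Decompose

$$z^\top u_i=z^\top(u_i-u_j)+(z-z')^\top u_j+z'^\top(u_j-u_{i'})+z'^\top u_{i'}.$$

By Lemma C.2(i) and the induction hypothesis, for every $u\in U_{t-1}$,

$$|z^\top u_i|\le(3h'+3)\eta+2^{-h'}\|u_j\|.$$

If $h'=H$, the right side is already at most $(3H+4)\eta\le A\eta$, so $(z,i)$ would not have become an anchor. Hence $h=h'+1\le H$. After the calibration we have $\|u_j\|\le2^{h'}\eta$, which gives (15).

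Next, suppose that the list reaches length $Lk$. Take $s$, $J$ and a common neighbor $j$ from (G3), and let $t$ be the round that created the $s$-th anchor. For $u\in U_{t-1}$ and $r\in J$, (15) and Lemma C.2(i) give $|z_r^\top u_j|\le(3H+2)\eta$. Therefore

$$|z_s^\top u_{i_s}|\le\eta+|z_s^\top u_j|\le\eta+2d(3H+2)\eta+\|u_j\|/n\le A\eta.$$

This contradicts the creation of that anchor.

Finally, partition the unit sphere into at most $C2^{h(d-1)}$ sets of diameter at most $2^{-h}$. If two anchors of level $h$ have contexts in the same set, their items have no common neighbor, since otherwise the later anchor would have level at least $h+1$. In particular, their items are distinct. By (G2), each set contains fewer than $k_0$ anchors of level $h$. ∎

## F Ancillary Lemmas

The first lemma is the exchange argument of Awerbuch and Kleinberg (2008).

**Lemma F.1.** *Let $\tau=n^{-2}$. In any sequence of $L$ vectors in the unit ball, some vector is within $2d\tau$ of a combination of at most $d$ earlier vectors with coefficients in $[-2,2]$.*

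*Proof.* Start with the basis $\tau e_1,\dots,\tau e_d$, and expand each successive vector in the current basis. If all its coefficients lie in $[-2,2]$, dropping the terms that involve initial basis vectors gives the claim. Otherwise, exchange it for a basis vector whose coefficient exceeds 2 in absolute value. This more than doubles the absolute determinant, which starts at $\tau^d$ and never exceeds 1. Hence there are fewer than $L$ exchanges. ∎

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $x_1,x_2,\ldots\in\mathbb R^d$ and $V_t=I_d+\sum_{s\le t}x_sx_s^\top$.*

*(i) Suppose that $(x_s)$ is predictable and that $(\xi_s)$ is adapted, conditionally centered and conditionally $R$-sub-Gaussian. Then, with probability at least $1-\alpha$, for all $t$,*

$$\Big\|\sum_{s\le t}\xi_sx_s\Big\|^2_{V_t^{-1}}\le2R^2\log\big(\det(V_t)^{1/2}/\alpha\big).$$

*(ii) For every sequence $(x_s)$, we have $\sum_{s\le t}\min\{1,\|x_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det V_t$.*
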